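\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\yh}{\widehat{y}}
\newcommand{\Risk}{\mathrm{Risk}}

\title{The sample cost of choosing a learning algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations must be given up in order to predict as well as the best of $M$ learning algorithms. The known assumption-free guarantees for cross-validation compare with algorithms trained on $n-m$ points. Their remainder is governed by the fold size $m$, even though all $n$ points are used for validation. The jackknife+ removed the need for splitting from predictive inference, and we ask whether the same can be done for selection.

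In general it cannot. For every $n$, $m$ and $M$, no procedure improves on the holdout remainders, $\sqrt{\log M/m}$ for classification and $\log M/m$ for squared loss, even when the data are i.i.d.\ and the algorithms are fully known. If the learning curves are smooth, the optimal regrets against the best full-sample algorithm are $(\log M/n)^{1/3}$ and $(\log M/n)^{1/2}$.

When the best risk $\eps$ is small, however, the holdout rate can be beaten. We introduce {\em jackknife+ selection}, which uses only leave-one-out fits. Under any metric loss bounded by one, its risk is at most $\sqrt{2M\eps}+M/(n+1)$ for all symmetric algorithms and exchangeable data. For $\eps\geq1/n$, its $K$-fold version attains the rate $\eps+m^{-1}\log(1+\sqrt{Mm\eps})$, which we prove to be optimal.
\end{abstract}

\section{Introduction}

Consider i.i.d.\ observations $Z_i=(X_i,Y_i)$, $i=1,\dots,n+1$, of which the first $n$ are available for training and the last is to be predicted. We are handed $M$ learning algorithms and do not know which of them suits the data. Write $R_k(t)$ for the risk of the $k$th algorithm when it is trained on $t$ points, and let
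\[R_*(t)=\min_{k=1,\dots,M}R_k(t).\]
Our goal is a prediction $\Yh$ whose risk is close to $R_*(t)$, with $t$ as near to $n$ as possible.

The simplest approach is the holdout method, which trains every algorithm on $n-m$ points and uses the other $m$ to select or combine the fits. It achieves
\begin{equation}\label{eqn:holdout}
\Risk(\Yh)-R_*(n-m)\leq
\begin{cases}
\sqrt{\log M/(2m)}&\text{for misclassification loss},\\
8\log M/m&\text{for squared loss with $|Y|\leq1$}.
\end{cases}
\end{equation}
The first bound holds for the fit with the lowest holdout error, by Hoeffding's maximal inequality. The second holds for the progressive mixture of the fits clipped to $[-1,1]$, since the loss is then $\frac18$-exp-concave \citep{juditsky}. A small $m$ makes the remainder large, while a large $m$ weakens the benchmark.

Cross-validation appears to escape this tradeoff, since it trains on $n-m$ points but validates on all $n$. Its assumption-free theory shows no such gain. The available remainders are of the same order as in~\eqref{eqn:holdout}, and for leave-one-out cross-validation they are vacuous.

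There is a good reason to suspect that a better method exists. Prediction intervals were once in the same position, with guarantees for the holdout method and none for the jackknife. \citet{barber} then showed that a small correction, the jackknife+, gives coverage for every symmetric algorithm while leaving out a single point. Is there a similar correction for choosing among algorithms? More broadly, what is the best guarantee that any procedure can offer?

The answer has two parts.
\begin{itemize}
\item Without further conditions, \eqref{eqn:holdout} is optimal for every $n$, $m$ and $M$. No resampling scheme, and no other use of the data, can make the first $n-m$ observations count toward the choice. For algorithms with smooth learning curves, this forces a regret against $R_*(n)$ that is polynomially larger than the classical rates of aggregation.
\item When the best algorithm has small risk, a jackknife+ correction does exist. One extra observation is then enough to turn a vanishing $M R_*(n-1)$ into a vanishing risk, provided $M\ll n$, whereas zero extra observations are not. We find the optimal risk as a function of $m$, $M$ and $R_*(n-m)$, and attain it with a $K$-fold method.
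\end{itemize}

\subsection{Background}

Selection by cross-validation goes back at least to \citet{stone}; see \citet{arlot} for a survey. Oracle inequalities for general algorithms are given by \citet{vandervaart}, \citet{lecue} and \citet{maillard}, all with remainders determined by the size of one validation fold. \citet{blum} prove that the $K$-fold error estimate is at least as accurate as the holdout estimate, and \citet{kearns97} optimizes an upper bound over the size of the holdout set.

For a {\em fixed} dictionary of $M$ predictors, the optimal regret under squared loss is $\log M/n$ \citep{tsybakov}. \citet{gao} give a recent leave-one-out analysis for fixed experts. Lower bounds of this kind scale with the whole sample, so they do not explain a remainder that scales with $m\ll n$. Indeed, for projection and affine estimators in fixed-design regression, splitting is known to be unnecessary \citep{leung,dalalyan}.

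The closest negative results concern the estimation of risk. \citet{kearnsron} use parity rules to show that the leave-one-out estimate can fail without stability, and \citet{nachum} bound the mean squared error of the $K$-fold estimate from below. \citet{luo} show that black-box tests cannot evaluate or compare algorithms unless the sample is many times larger than the training size. Our lower bounds concern prediction, and they apply to procedures that know the algorithms and have unlimited computation.

Two of our tools are borrowed. The hard distributions in Section~\ref{sec:general} are a version of the rare and weak feature model of \citet{ingster} and \citet{jin}. The counting argument in Section~\ref{sec:proof_count} adapts the leave-two-out comparison with which \citet{barber} analyze the jackknife+ and CV+.

\subsection{Notation}

An algorithm $\alg_k$ maps a training set of any size to a prediction function on $\mathbb{R}^d$. We always assume that it is {\em symmetric}, meaning that it ignores the order of the training points. For a loss $\ell$, its risk is
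\[R_k(t)=\E\,\ell\big(\alg_k(Z_1,\dots,Z_t)(X_{n+1}),\,Y_{n+1}\big).\]
We write $\muh_k$ for its fit to all $n$ points, and $\muh_{k,-i}$ for its fit with point $i$ removed.

A {\em procedure} is any function $\Yh$ of $Z_1,\dots,Z_n$, $X_{n+1}$ and independent randomness. It may depend on the algorithms in any way, and it need not return one of their predictions. Its risk is $\Risk(\Yh)=\E\,\ell(\Yh,Y_{n+1})$.

The letters $c$ and $C$ denote positive universal constants. We call a rate {\em optimal} over a class of problems if two things hold. For all algorithms, some procedure stays below $C$ times the rate throughout the class. For some algorithms, every procedure suffers at least $c$ times the rate under some distribution in the class.

\section{The holdout rate cannot be improved in general}\label{sec:general}

\subsection{Assumption-free lower bounds}

Our first result matches~\eqref{eqn:holdout}. Its main feature is that $n$ does not appear in the bound.

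\begin{theorem}\label{thm:main}
Let $1\leq m\leq n$ and $M\geq2$, and set $\rho=\min\{1,\log M/m\}$. For each of the two losses below, there are a dimension $d$ and $M$ symmetric algorithms such that every procedure satisfies
\[\Risk(\Yh)-R_*(n-m)\geq
\begin{cases}
c\sqrt{\rho}&\text{for misclassification loss},\\
c\,\rho&\text{for squared loss},
\end{cases}\]
for i.i.d.\ data from some distribution on $\{\pm1\}^d\times\{\pm1\}$.
\end{theorem}

\noindent We prove this in Section~\ref{sec:proof_main}. In particular, the remainder $\sqrt{K\log M/n}$ in the oracle inequality for $K$-fold cross-validation is unavoidable, including its dependence on $K$. For fixed $m$, no procedure has vanishing worst-case regret against $R_*(n-m)$, even with two algorithms.

The algorithms in the proof are weighted majority votes \citep{littlestone}, each run on its own group of features. Only one group contains signal. The usable signal grows by a constant factor every $m$ observations and is still faint at time $n$. It is then strong enough to help an algorithm that looks in the right place, yet too weak to reveal which place that is.

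\begin{remark}
These classifiers are only slightly better than chance, but this is inessential. Append a feature that equals $Y$ with probability $1-2\eps$ and is zero otherwise, and let each algorithm follow it when it is nonzero. Then $R_*(n-m)\leq\eps$, and the misclassification bound holds with $c$ replaced by $2c\eps$.
\end{remark}

\subsection{Smooth learning curves and stability}

In practice we would like to compete with $R_*(n)$, and we expect one observation to make little difference to any of the algorithms. We formalize this as
\begin{equation}\label{eqn:smooth}
|R_k(t+1)-R_k(t)|\leq 1/n\qquad\text{for all $k$ and all }\lfloor n/2\rfloor\leq t<n.
\end{equation}
Any power-law learning curve satisfies~\eqref{eqn:smooth} for large $n$. We may also ask for out-of-sample stability, as in \citet{bousquet} and \citet{barber}:
\begin{equation}\label{eqn:stable}
\E\big[(\muh_k(X_{n+1})-\muh_{k,-i}(X_{n+1}))^2\big]\leq1/n\qquad\text{for all $k$ and $i$}.
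\end{equation}

\begin{theorem}\label{thm:smooth}
Let $n\geq2$ and $2\leq M\leq e^n$. Over all problems satisfying~\eqref{eqn:smooth}, the optimal rate for $\Risk(\Yh)-R_*(n)$ is
\[\Big(\frac{\log M}{n}\Big)^{1/3}\ \text{for misclassification loss},\qquad
\Big(\frac{\log M}{n}\Big)^{1/2}\ \text{for squared loss with $|Y|\leq1$}.\]
The holdout method attains these rates with $m\asymp n^{2/3}(\log M)^{1/3}$ and $m\asymp(n\log M)^{1/2}$, respectively. The rate for squared loss remains optimal if~\eqref{eqn:stable} is also imposed.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:smooth}. The corresponding rates for a fixed dictionary are $(\log M/n)^{1/2}$ and $\log M/n$. Learning the dictionary from the same data thus has a polynomial price, whether or not the procedure splits the sample.

\section{Jackknife+ selection}\label{sec:jack}

Theorem~\ref{thm:main} leaves open what happens when some algorithm predicts very well. From now on, $\ell$ is a metric bounded by $1$ on a compact response space. The main examples are absolute loss on $[0,1]$ and misclassification loss on a finite set of labels. A {\em median} of values $v_1,\dots,v_n$ is a minimizer of $y\mapsto\sum_i\ell(v_i,y)$, chosen by a fixed symmetric rule.

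For each algorithm, let $\yh_k$ be the median of $\muh_{k,-1}(X_{n+1}),\dots,\muh_{k,-n}(X_{n+1})$, and define
\begin{equation}\label{eqn:score}
V_k=\underbrace{\frac1n\sum_{i=1}^n\ell\big(\muh_{k,-i}(X_i),Y_i\big)}_{\text{leave-one-out error}}
+\underbrace{\frac1n\sum_{i=1}^n\ell\big(\muh_{k,-i}(X_{n+1}),\yh_k\big)}_{\text{spread at the test point}}.
\end{equation}
{\em Jackknife+ selection} returns $\yh_k$ for the $k$ with the smallest $V_k$, breaking ties by index. It needs only the leave-one-out residuals and test predictions from which jackknife+ intervals are built. The second term in~\eqref{eqn:score} discounts a good cross-validation score when the fits that earned it disagree about the point to be predicted.

\subsection{Assumption-free guarantees}

\begin{theorem}\label{thm:jack}
For any symmetric algorithms and exchangeable data, jackknife+ selection satisfies
\[\Risk(\Yh)\leq\sqrt{2M\,R_*(n-1)}+\frac{M}{n+1}.\]
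\end{theorem}

\noindent The proof is in Section~\ref{sec:proof_count}. To our knowledge, this is the first oracle inequality for a leave-one-out selection rule that places no condition on the algorithms beyond symmetry. We will see in Theorem~\ref{thm:lower} that both the square root and the polynomial dependence on $M$ are necessary.

The next result, proved in Appendix~\ref{app:worst}, shows that we can give up neither the correction nor the one extra observation.

\begin{theorem}\label{thm:worst}
Consider misclassification loss, and let $0<\eps<\frac12$.
\begin{enumerate}
\item[(a)] For odd $n$, there are two algorithms and a distribution with $R_*(t)\leq\eps$ for all $t$, such that choosing the smaller leave-one-out error has risk at least $\frac14(1-(1-\eps)^n)$. This holds whether we predict with $\muh_k(X_{n+1})$ or with $\yh_k$.
\item[(b)] For any $n$, there are two algorithms such that every procedure has risk at least $\frac12-\eps$ under some distribution with $R_*(n)\leq\eps$.
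\end{enumerate}
\end{theorem}

\section{CV+ selection for $K$-fold cross-validation}\label{sec:cv}

Now allow $m$ extra observations, where $1\leq m\leq n$. We place the test point in a fold with some training points, rank the algorithms by applying~\eqref{eqn:score} to whole folds, and use the labels in the test point's fold to correct the ranking.

Let $b=\lceil m/2\rceil$, and discard one training point if $m$ is even. Including the test point, $N=n-m+2b$ points remain. Form $K+1=\lfloor N/b\rfloor$ disjoint folds $B_0,\dots,B_K$ of size $b$, with the test point in $B_0$. For $l=1,\dots,K$, let $\muh_{k,l}$ be the fit of $\alg_k$ to the $n-m$ points outside $B_0\cup B_l$.

For $i\in B_0$, let $\yh_{k,i}$ be the median of $\muh_{k,1}(X_i),\dots,\muh_{k,K}(X_i)$, and set
\begin{equation}\label{eqn:scoreK}
V_k=\frac1K\sum_{l=1}^K\bigg(\sum_{i\in B_l}\ell\big(\muh_{k,l}(X_i),Y_i\big)+\sum_{i\in B_0}\ell\big(\muh_{k,l}(X_i),\yh_{k,i}\big)\bigg).
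\end{equation}
None of these quantities uses a label from $B_0$. {\em CV+ selection} proceeds as follows.
\begin{itemize}
\item Rank the algorithms so that $V_{k_1}\leq\dots\leq V_{k_M}$, breaking ties by index.
\item Order $B_0$ uniformly at random. Let $T_k$ be the sum of $\ell(\yh_{k,i},Y_i)$ over the points $i$ that precede the test point.
\item If $T_{k_1}<1$, return $\yh_{k_1,n+1}$. Otherwise, return $\yh_{k_j,n+1}$ with probability proportional to $e^{-T_{k_j}}/(j(j+1))$.
\end{itemize}
For $m=1$, this is jackknife+ selection.

\subsection{The optimal rate}

\begin{theorem}\label{thm:cv}
For any symmetric algorithms and exchangeable data, CV+ selection satisfies
\[\Risk(\Yh)\leq4\eps+\frac Cm\log\Big(1+\sqrt{Mm(\eps+1/n)}\Big),\qquad\text{where }\eps=R_*(n-m).\]
\end{theorem}

\noindent The method does not need to know $\eps$. A procedure that did know it could do no better.

\begin{theorem}\label{thm:lower}
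Let $1\leq m\leq n/2$, $M\geq2$ and $1/n\leq\eps\leq1/2$. Consider absolute loss on $[0,1]$, or misclassification loss on a sufficiently large finite label set. There are $M$ symmetric algorithms such that every procedure satisfies
\begin{equation}\label{eqn:rate}
\Risk(\Yh)\geq c\min\Big\{1,\ \eps+\frac1m\log\big(1+\sqrt{Mm\eps}\big)\Big\}
\end{equation}
for i.i.d.\ data from some distribution with $R_*(n-m)\leq\eps$.
\end{theorem}

\noindent These theorems are proved in Appendices~\ref{app:cv} and~\ref{app:lower}. Together they show that~\eqref{eqn:rate} is the optimal rate.

The rate has three regimes. For $\eps\leq1/(Mm)$ it is $\sqrt{M\eps/m}$, which can be far below the holdout guarantee. For $1/(Mm)\leq\eps\leq1/m$ it is $m^{-1}\log(2Mm\eps)$, as though only $2Mm\eps$ algorithms were competing. For $\eps\geq1/m$ it agrees with the holdout rate $\eps+\log M/m$.

\section{Summary of guarantees and computational costs}

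The table lists the optimal rates, omitting constants and the trivial cap at $1$. In the last two rows $\eps\geq1/n$.

\begin{center}\small
\begin{tabular}{l|l|l|l}
Setting&Quantity&Optimal rate&Attained by\\\hline
Misclassification&$\Risk-R_*(n-m)$&$\sqrt{\log M/m}$&Holdout\\
Squared loss&$\Risk-R_*(n-m)$&$\log M/m$&Holdout\\
Misclassification, \eqref{eqn:smooth}&$\Risk-R_*(n)$&$(\log M/n)^{1/3}$&Holdout\\
Squared loss, \eqref{eqn:smooth}&$\Risk-R_*(n)$&$(\log M/n)^{1/2}$&Holdout\\
Metric, $R_*(n-1)\leq\eps$&$\Risk$&$\sqrt{M\eps}$&Jackknife+\\
Metric, $R_*(n-m)\leq\eps$&$\Risk$&$\eps+\frac1m\log(1+\sqrt{Mm\eps})$&CV+
\end{tabular}
\end{center}

The holdout method uses $M$ fits, CV+ selection uses $MK$ with $K\approx2n/m$, and jackknife+ selection uses $Mn$. None of them refits at test time, although the last two evaluate every stored fit at the test point.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

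Define
\[\gamma^2=\frac1{100m},\qquad a=\frac{\min\{\log M,m\}}{100},\qquad\lambda=a(1+\gamma^2)^{-n},\qquad\delta_t^2=\lambda\gamma^2(1+\gamma^2)^t,\]
and write $\delta=\delta_n$. Then
\begin{equation}\label{eqn:constants}
\delta^2=a\gamma^2=10^{-4}\rho,\qquad\delta_{n-m}^2\geq e^{-1/100}\delta^2\geq0.99\,\delta^2,\qquad e^a\leq M^{0.01}.
\end{equation}

The features are $x_{kj}\in\{\pm1\}$, arranged in groups $k=1,\dots,G$ with $j=1,\dots,L$ in each. We take $G=M$ for misclassification loss and $G=M-1$ for squared loss. All limits below are as $L\to\infty$ with the other parameters fixed.

Let $P_0$ be the uniform distribution of $(X,Y)$. For $\theta=(k,S)$, where $S\subseteq\{1,\dots,L\}$ has size $s=\lfloor\sqrt{\lambda L}\rfloor$, let $P_\theta$ have density
\[p_\theta(x,y)=\prod_{j\in S}(1+\gamma yx_{kj})\]
with respect to $P_0$. We call the features $(k,j)$ with $j\in S$ {\em informative}. Under $P_\theta$, the signs $\xi_{i,kj}=Y_iX_{i,kj}$ are independent, with mean $\gamma$ for informative features and mean zero for all others.

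Given $t$ training points, algorithm $k$ computes
\begin{equation}\label{eqn:vote}
f_{k,t}(x)=\gamma\sqrt{\lambda/L}\,\sum_{j=1}^Lx_{kj}\prod_{i=1}^t(1+\gamma Y_iX_{i,kj}).
\end{equation}
It predicts the sign of $f_{k,t}(x)$ under misclassification loss, and $f_{k,t}(x)$ itself under squared loss. In the latter case, the $M$th algorithm always predicts zero.

The argument has three steps.
\begin{itemize}
\item Step 1 computes the risk of the algorithm that uses the informative group.
\item Step 2 bounds the correlation with $Y_{n+1}$ that any procedure can achieve when this group is unknown.
\item Step 3 compares the two.
\end{itemize}

\paragraph{Step 1: the risks of the algorithms.}
For $t\leq n$,
\[Y_{n+1}f_{k,t}(X_{n+1})=\gamma\sqrt{\lambda/L}\,\sum_{j=1}^L\xi_{n+1,kj}\prod_{i=1}^t(1+\gamma\xi_{i,kj}).\]
The summands are independent and bounded by $2^t$. An uninformative summand has mean zero and variance $(1+\gamma^2)^t$. By the central limit theorem, the scaled sum of these converges to $\mathcal N(0,\delta_t^2)$.

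An informative summand has mean $\gamma(1+\gamma^2)^t$. If group $k$ is informative, there are $s\sim\sqrt{\lambda L}$ of them, so their scaled sum has mean tending to $\delta_t^2$ and variance tending to zero.

For the informative group, the limit is therefore $\mathcal N(\delta_t^2,\delta_t^2)$, and the first two moments also converge. With $\Phi$ the standard normal distribution function, this gives
\begin{equation}\label{eqn:risks}
R_k(t)\to
\begin{cases}
\Phi(-\delta_t)&\text{for misclassification loss},\\
1-\delta_t^2+\delta_t^4&\text{for squared loss}.
\end{cases}
\end{equation}
For a group with no informative features, the limits are $\frac12$ and $1+\delta_t^2$. By symmetry these risks do not depend on $S$, so the convergence is uniform in $\theta$.

\paragraph{Step 2: a bound for all procedures.}
Write $\mathrm{avg}_\theta$ for the uniform average over $\theta$, and set
\[\Delta=\mathrm{avg}_\theta\bigg[\frac{p_\theta(X_{n+1},1)-p_\theta(X_{n+1},-1)}2\prod_{i=1}^np_\theta(X_i,Y_i)\bigg].\]
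A procedure does not see $Y_{n+1}$. Changing measure to $P_0$ and summing over this label gives
\begin{equation}\label{eqn:corr}
\mathrm{avg}_\theta\,\E_\theta[\Yh Y_{n+1}]=\E_0[\Yh\Delta].
\end{equation}

If $\theta$ and $\theta'$ share $o$ informative features, then
\[\E_0[p_\theta(X,y)p_{\theta'}(X,y')]=(1+\gamma^2yy')^o.\]
Pairs with $o=0$, and in particular pairs from different groups, therefore contribute nothing to $\E_0[\Delta^2]$. Hence
\[\E_0[\Delta^2]=\frac1G\,\E\bigg[(1+\gamma^2)^{nO}\,\frac{(1+\gamma^2)^O-(1-\gamma^2)^O}2\bigg],\]
where $O$ is the size of the intersection of two independent uniform $s$-subsets of $\{1,\dots,L\}$.

The moment $\E\binom Oj=\binom sj^2/\binom Lj$ is at most $\lambda^j/j!$ and converges to that value. By dominated convergence,
\[\E[u^O]=\sum_j(u-1)^j\,\E\tbinom Oj\to e^{\lambda(u-1)}\]
for each fixed $u$. We apply this with $u=(1+\gamma^2)^n(1\pm\gamma^2)$, for which $\lambda u=a\pm\delta^2$, and obtain
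\begin{equation}\label{eqn:second}
\lim\E_0[\Delta^2]=\frac{e^{a-\lambda}\sinh(\delta^2)}G\leq\frac{M^{0.01}\sinh(\delta^2)}G.
\end{equation}

\paragraph{Step 3: comparing the risks.}
For misclassification loss, the risk equals $\frac12(1-\E[\Yh Y_{n+1}])$. By~\eqref{eqn:corr} and the Cauchy--Schwarz inequality, its average over $\theta$ is at least $\frac12(1-\E_0[\Delta^2]^{1/2})$. Since $G=M\geq2$ and $\delta\leq0.01$, \eqref{eqn:second} gives
\[\lim\E_0[\Delta^2]^{1/2}\leq0.71\,\delta.\]
On the other hand, \eqref{eqn:constants} gives
\[1-2\Phi(-\delta_{n-m})\geq\sqrt{2/\pi}\,e^{-\delta^2/2}\,\delta_{n-m}\geq0.79\,\delta.\]
So for large $L$, every procedure has average regret at least $0.03\,\delta$.

For squared loss, draw the distribution from the prior that chooses $P_0$ with probability $\frac34$ and a uniform $P_\theta$ otherwise. Averaged over this prior, any procedure with finite risk has
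\[1-\Risk(\Yh)=2\E[\Yh Y_{n+1}]-\E[\Yh^2]\leq\E_0\big[\tfrac12\Yh\Delta-\tfrac34\Yh^2\big]\leq\tfrac1{12}\E_0[\Delta^2].\]
Since $M^{0.01}/(M-1)\leq1.01$, the limit of the right side is at most $0.09\,\delta^2$.

Under $P_0$, the zero algorithm has risk $1$. By~\eqref{eqn:risks}, the prior average of $1-R_*(n-m)$ is in the limit at least
\[\tfrac14(\delta_{n-m}^2-\delta_{n-m}^4)\geq0.24\,\delta^2.\]
So for large $L$, every procedure has average regret at least $0.1\,\delta^2$.

In both cases, the choice of $L$ does not depend on the procedure, and some distribution has regret at least the average. Recalling that $\delta^2=10^{-4}\rho$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:jack}}\label{sec:proof_count}

We work with the general folds of Section~\ref{sec:cv}. Let $*$ be an index with $R_*(n-m)=\eps$, and let
\[D_k=\sum_{i\in B_0}\ell(\yh_{k,i},Y_i)\]
be the total loss of algorithm $k$'s medians on the test fold.

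\begin{lemma}\label{lem:count}
For exchangeable data and symmetric algorithms,
\begin{enumerate}
\item[(a)] $\E V_*\leq2b\eps$ and $\E D_*\leq2b\eps$;
\item[(b)] $\E\min\{1,D_{k_1}\}\leq\sqrt{2Mb\eps}+M/(K+1)$;
\item[(c)] $\Prob\{D_k\geq1,\ V_k\leq v\}\leq v+1/(K+1)$ for all $k$ and all $v\geq0$.
\end{enumerate}
\end{lemma}

\noindent Theorem~\ref{thm:jack} is part (b) with $b=1$ and $K=n$.

\paragraph{Step 1: the best algorithm.}
By the definition of a median, replacing each $\yh_{*,i}$ in~\eqref{eqn:scoreK} by $Y_i$ can only increase $V_*$. After this replacement every loss term has mean $\eps$, so $\E V_*\leq2b\eps$. The triangle inequality and the same property of the median give
\[\ell(\yh_{*,i},Y_i)\leq\frac2K\sum_{l=1}^K\ell(\muh_{*,l}(X_i),Y_i).\]
Summing over $i\in B_0$ and taking expectations proves (a).

\paragraph{Step 2: a deterministic inequality.}
For $u=0,\dots,K$, define $V_k(u)$, $D_k(u)$, $k_1(u)$ and the medians on $B_u$ as before, with $B_u$ in the role of $B_0$. These definitions use the test label and serve only in the analysis.

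Fix $u\neq l$, and let $g$ be the fit of $\alg_k$ without $B_u\cup B_l$. By symmetry, the same fit enters both $V_k(u)$ and $V_k(l)$. The triangle inequality gives
\[D_k(u)\leq\sum_{i\in B_u}\ell\big(g(X_i),\yh_{k,i}\big)+\sum_{i\in B_u}\ell\big(g(X_i),Y_i\big).\]
The first sum is the spread term of $KV_k(u)$ indexed by $l$. The second is the error term of $KV_k(l)$ indexed by $u$. Distinct ordered pairs $(u,l)$ use distinct terms. Summing over all such pairs in a set $U$ of folds therefore yields
\begin{equation}\label{eqn:count}
(|U|-1)\sum_{u\in U}D_k(u)\leq K\sum_{u\in U}V_k(u).
\end{equation}

\paragraph{Step 3: averaging over the folds.}
By exchangeability, the vector $(V_k(u),D_k(u))_{k\leq M}$ has the same law for every $u$.

For (c), take $U=\{u:D_k(u)\geq1,\ V_k(u)\leq v\}$. Then~\eqref{eqn:count} gives $|U|\leq1+Kv$, and the probability in question equals $\E|U|/(K+1)$.

For (b), let $U_k=\{u:k_1(u)=k\}$ and $s_k=\sum_{u\in U_k}\min\{1,D_k(u)\}$. We have $s_k\leq|U_k|$, and $V_k(u)\leq V_*(u)$ on $U_k$. Thus~\eqref{eqn:count} gives
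\[s_k(s_k-1)\leq K\sum_{u\in U_k}V_*(u).\]
Sum over $k$ and put $s=\sum_ks_k$. The Cauchy--Schwarz inequality yields
\[\frac{s^2}M-s\leq K\sum_{u=0}^KV_*(u).\]
Let $z=\E s/(K+1)=\E\min\{1,D_{k_1}\}$. Taking expectations, and using Jensen's inequality and (a), we obtain
\[z^2\leq\frac{Mz}{K+1}+2Mb\eps,\]
which implies (b).\qed

\section{Summary}

Leave-one-out fits suffice to calibrate any symmetric algorithm, but choosing among algorithms costs more. In general it costs as many observations as the holdout method spends, regardless of the sample size or the procedure. When some algorithm has small risk, the leave-two-out symmetry behind the jackknife+ supplies further information, and CV+ selection extracts all of it up to constants.

Some questions remain open. Our lower bounds take the dimension as large as needed, so they do not rule out better rates in low dimensions or for particular families of algorithms. Theorem~\ref{thm:lower} uses responses that carry many bits, and we do not know whether its rate is optimal for binary labels. Finally, for $1/m\ll\eps\ll1$ we have determined the order of the risk, but not that of the difference $\Risk-\eps$.

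\appendix
\section{Additional proofs}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Let $x=n^{2/3}(\log M)^{1/3}$ for misclassification loss and $x=(n\log M)^{1/2}$ for squared loss. In both cases the claimed rate is $x/n$, and $\max\{1,\log M\}\leq x\leq n$. Take $m=\lceil x/2\rceil$, so that
\[x/2\leq m\leq x,\qquad n-m\geq\lfloor n/2\rfloor,\qquad\frac{\log M}{x}\leq\rho\leq\frac{2\log M}{x}.\]
Note that $x/n$ equals $\sqrt{\log M/x}$ in the first case and $\log M/x$ in the second.

By~\eqref{eqn:smooth}, $R_*(n-m)\leq R_*(n)+x/n$. The upper bounds then follow from~\eqref{eqn:holdout}.

For the lower bounds, use the construction of Section~\ref{sec:proof_main} with this $m$. The limits in~\eqref{eqn:risks} decrease in $t$ for $t\leq n$. Hence Step 3 also gives regret at least $cx/n$ against $R_*(n)$. It remains to verify the assumptions.

For $t<n$, we have $\delta_{t+1}-\delta_t\leq\gamma^2\delta$ and $\delta_{t+1}^2-\delta_t^2\leq\gamma^2\delta^2$. The increments of all limiting risks, for informative and uninformative groups alike, are thus at most
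\[\gamma^2\delta=\frac{\sqrt\rho}{10^4m}\leq\frac3{10^4n}\qquad\text{and}\qquad\gamma^2\delta^2=\frac\rho{10^6m}\leq\frac4{10^6n}\]
for the two losses, respectively. So~\eqref{eqn:smooth} holds for large $L$.

Finally, $f_{k,n}-f_{k,n-1}$ is given by~\eqref{eqn:vote} with the last factor replaced by $\gamma Y_nX_{n,kj}$. As in Step 1, its value at $X_{n+1}$, multiplied by $Y_{n+1}$, has limiting variance $\gamma^2\delta_{n-1}^2$. Its limiting mean is either $\gamma^2\delta_{n-1}^2$ or zero. In the squared loss case, the limiting second moment is therefore at most $2\gamma^2\delta^2<1/n$, which gives~\eqref{eqn:stable} for large $L$.\qed

\subsection{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

\paragraph{Part (a).}
We use a parity rule in the style of \citet{kearnsron}. Let $Y\equiv0$ and $X=(\xi,\zeta)$, where $\xi$ is a fair bit and $\zeta$ is an independent $\mathrm{Bernoulli}(\eps)$ variable. The first algorithm predicts $\zeta$ and has risk $\eps$. The second predicts $\xi$ plus the sum of the training bits $\xi_i$, modulo $2$.

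With probability $\frac12(1-(1-\eps)^n)$, the sum $\xi_1+\dots+\xi_n$ is even and some $\zeta_i$ equals $1$. On this event only the second algorithm has zero leave-one-out error, so it is chosen. Its full-sample prediction is $\xi_{n+1}$, and its leave-one-out predictions are $\xi_{n+1}+\xi_i$ modulo $2$. Given the training data, both the former and the majority of the latter are fair bits.

\paragraph{Part (b).}
We use polynomial secret sharing \citep{shamir}. Let $q$ be a large prime and let $X$ be uniform on $\mathbb F_q$. Set $Y=kX^n+g(X)$, where $k\in\{0,1\}$ and $g$ is a polynomial of degree less than $n$.

There is one algorithm for each $k$. When the $n$ training features are distinct, it fits the unique interpolant of this form. Thus $R_*(n)\leq n^2/q$.

Now draw $k$ and $g$ uniformly. If $X_1,\dots,X_{n+1}$ are distinct, the training responses are uniform and independent of $k$. The two interpolants differ at the test point by $\prod_i(X_{n+1}-X_i)\neq0$. Every procedure then errs with conditional probability at least $\frac12$. Taking $q$ large completes the proof.\qed

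\subsection{Proof of Theorem~\ref{thm:cv}}\label{app:cv}

Imagine predicting all points of $B_0$ in their random order, each by the rule of Section~\ref{sec:cv} using the labels that precede it. The rule treats the points of $B_0$ symmetrically. By exchangeability, the expected total loss is therefore $b\cdot\Risk(\Yh)$.

\paragraph{Step 1: the loss within the fold.}
Condition on the data and the order. While the rule follows $k_1$, it loses at most $\min\{2,D_{k_1}\}$ in total. It stops following $k_1$ only if $D_{k_1}\geq1$.

Its expected loss after that is at most the loss of using the exponential weights throughout the fold. We bound this as in \citet{freund}. The weights initially sum to at most $1$. A round with expected loss $h$ multiplies their sum by at most $1-(1-e^{-1})h\leq e^{-h/2}$. The final sum is at least $e^{-D_{k_j}}/(j(j+1))$ for every $j$. So the expected loss is at most
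\[2D_{k_j}+2\log(j(j+1)).\]

Let $J$ be the smallest $j$ such that $k_j=*$ or $D_{k_j}<1$. Then $D_{k_J}\leq1+D_*$ and $\log(J(J+1))\leq1+2\log J$. Combining these bounds,
\begin{equation}\label{eqn:total}
b\cdot\Risk(\Yh)\leq6\,\E\min\{1,D_{k_1}\}+2\,\E D_*+4\,\E\log J.
\end{equation}

\paragraph{Step 2: the rank $J$.}
Put $x=Mb(\eps+1/n)$. Since $K+1\geq n/(2b)$, we have $M/(K+1)\leq2x$.

If $J>j$, then at least $j$ algorithms have $D_k\geq1$ and $V_k\leq V_*$. By Markov's inequality and parts (a) and (c) of Lemma~\ref{lem:count}, for every $v>0$,
\[\Prob\{J>j\}\leq\Prob\{V_*>v\}+\frac1j\sum_{k=1}^M\Prob\{D_k\geq1,\ V_k\leq v\}\leq\frac{2x}{Mv}+\frac{Mv}j+\frac{2x}j.\]
Choosing $v=\sqrt{2xj}/M$ gives $\Prob\{J>j\}\leq\min\{1,5\sqrt{x/j}\}$. Therefore
\[\E\log J\leq\sum_{j\geq1}\frac1j\min\big\{1,5\sqrt{x/j}\big\}\leq C\log(1+\sqrt x).\]
To see the last inequality, note that the sum is at most $C\sqrt x$ for $x\leq1$, and split it at $j=x$ for $x>1$.

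\paragraph{Step 3: conclusion.}
Part (b) of Lemma~\ref{lem:count} gives
\[\E\min\{1,D_{k_1}\}\leq\min\{1,\sqrt{2x}+2x\}\leq C\log(1+\sqrt x),\]
and part (a) gives $\E D_*\leq2b\eps$. Substituting into~\eqref{eqn:total} and using $m/2\leq b\leq m$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to obtain the two terms of~\eqref{eqn:rate} separately. For the first, let $Y\sim\mathrm{Bernoulli}(\eps)$ be independent of $X$. Predicting zero has risk $\eps$, and no procedure does better.

For the second, each observation will reveal a random subset of a long string of bits. A few bits remain unseen. The right algorithm recovers them because it knows some parity checks of the string, while a procedure cannot tell which values of the checks are correct.

\paragraph{Step 1: the distributions.}
Set
\[\eta=1-e^{-2/m}\in\Big[\frac1{2m},\frac2m\Big],\qquad q=(1-\eta)^{n-m},\qquad p_0=\log\big(1+\sqrt{Mm\eps/12}\big).\]
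With $y=n/m\geq2$, the assumptions give
\[q\leq e^{-y}\leq\tfrac12(6y)^{-1/2}\leq\log\big(1+(6y)^{-1/2}\big)\leq p_0.\]
Hence $L=\lfloor p_0/q\rfloor\geq1$, and $p=Lq$ lies in $[p_0/2,p_0]$.

Fix an injection $\phi:\{0,1\}^L\to[0,1]$ that maps strings of even weight into $[0,\frac14]$ and strings of odd weight into $[\frac34,1]$. For $w\in\{0,1\}^L$, define $P_w$ as follows. The vector $X$ has $L$ independent $\mathrm{Bernoulli}(\eta)$ coordinates, and $Y=\phi(w\odot X)$, where $\odot$ is the entrywise product. An observation thus reveals exactly those bits of $w$ at which $X$ equals $1$.

\paragraph{Step 2: the algorithms.}
Let $r=\lfloor\log_2M\rfloor$, so that $2^r-1\geq M/3$, and let $H$ be an $r\times L$ matrix over $\mathbb F_2$. There is one algorithm for each $\sigma\in\mathbb F_2^r$, repeated as necessary to reach $M$ in total.

This algorithm fills in the unseen bits so that $Hw=\sigma$, provided there is exactly one way to do so. Otherwise it sets them to zero. It then predicts using the completed string.

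Let $I$ be the set of bits unseen after $n-m$ observations, so that $|I|\sim\mathrm{Binomial}(L,q)$. The algorithm with $\sigma=Hw$ can err only if the columns of $H$ in $I$ are linearly dependent and the test point reveals a bit of $I$. Its risk is therefore at most
\[\eta\,\E\big[|I|\cdot\mathbf 1\{\text{the columns in $I$ are dependent}\}\big],\]
and this bound does not depend on $w$.

Draw the columns of $H$ independently and uniformly from the nonzero vectors. A given set of $j\geq1$ columns is dependent with probability at most
\[\sum_{i=1}^{j-1}\frac{2^i-1}{2^r-1}\leq\frac{3(2^j-2)}M.\]
Moreover,
\[\E\big[|I|(2^{|I|}-2)\big]=2p\big((1+q)^{L-1}-1\big)\leq2(e^p-1)^2.\]
So there is a fixed $H$ for which, under every $P_w$,
\[R_*(n-m)\leq\frac{6\eta}M(e^p-1)^2\leq\frac{12}{Mm}(e^{p_0}-1)^2=\eps.\]

\paragraph{Step 3: a bound for all procedures.}
Draw $w$ uniformly. The probability that the test point reveals a bit unseen by all $n$ training points is
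\[1-(1-\eta qe^{-2})^L\geq1-\exp(-\eta pe^{-2})\geq c\min\{1,p_0/m\}.\]
On this event, the parity of $w\odot X_{n+1}$ is uniform given everything the procedure observes. Its conditional expected loss is then at least $\frac14$, for either loss.

Finally, $p_0\geq\log(1+\sqrt{Mm\eps})/\sqrt{12}$ by concavity of the logarithm. Some $P_w$ has risk at least the average over $w$, which completes the proof.\qed

\end{document}
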